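# Bias Thresholds That Hold for Every Monotone Loss: An Exact Frontier for Rules That Combine Two Normal Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Oberst et al. (2022) compare ways of combining an unbiased estimator with a possibly biased one through three features of the mean-squared error (MSE): the best case, the worst case, and the bias threshold. We determine how far these features can be improved together when the guarantees must hold for every nondecreasing function of the absolute error. The estimators are jointly normal with known covariance. A rule is a function of their standardized difference, and must meet its guarantees at every covariance matrix.

For each bias threshold $B$ and each worst-case allowance, we construct an explicit rule whose absolute error at zero bias is stochastically smallest among all rules with those guarantees. This rule is unique. For a fixed allowance and large $B$, it keeps a fraction asymptotic to $\sqrt{8/\pi}\,(\log 2)/B$ of the variance reduction offered by pooling.

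We also prove a lower bound for arbitrary estimators tuned to a single covariance matrix. Our rules achieve at least a fraction $\rho^2$ of the MSE reduction that it permits, where $\rho^2$ is the share of variance removed by pooling. They are therefore optimal among all estimators with these guarantees when the biased estimator has no variance.

## 1 Introduction

Suppose that a trial gives an unbiased estimate $\hat\theta_u$ of a real parameter $\theta_0$, and an observational study gives an estimate $\hat\theta_b$ with unknown bias. Oberst et al. (2022) propose judging a combination of the two by its *performance curve*, the MSE as a function of that bias. They single out the *bias threshold*, up to which the combination does no harm. In their simulations, a simple reference estimator has a favorable threshold and a mild worst case.

This raises the question of which rule is best for a prescribed threshold and worst case. We answer it for a stronger notion of harm, motivated by two examples.

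**Example 1 (One estimate, several users).** One reader of a trial cares about squared error, another about absolute error, and a third about missing by more than a clinical margin. A threshold computed for squared error need not protect the last two.

**Example 2 (Keeping the trial's margin of error).** An analyst reports the combined estimate with the standard error of the trial. The resulting intervals are valid at all confidence levels exactly when the absolute error of the combination is stochastically no larger than that of the trial.

Both examples call for a *loss-free* bias threshold, below which no nondecreasing function of the absolute error has a larger expectation. We measure the worst case in the same way (Section 3).

Under these constraints, one might expect the best rule at zero bias to depend on the loss and to require numerical optimization. For normal estimators with known covariance, and guarantees required at every covariance matrix, a single explicit rule is best for all these losses at once (Theorem 1). The result is exact for every threshold and every worst-case allowance. We then bound what can be gained by tuning to one covariance matrix (Theorem 2). For a noiseless biased estimator, we also solve the problem in which only selected confidence levels are protected (Theorem 3).

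## 2 Statistical Framework

### 2.1 Motivation and Setup

**Assumption 1 (Normal estimators).** The pair $(\hat\theta_u,\hat\theta_b)$ is normal with unknown mean $(\theta_0,\theta_0+\mu)$ and known covariance $\Sigma$. Its entries satisfy $\sigma_u^2>0$ and $\sigma_d^2:=\sigma_u^2+\sigma_b^2-2\sigma_{bu}>0$.

This assumption is in force throughout. Define

$$X=\frac{\hat\theta_b-\hat\theta_u}{\sigma_d},\qquad b=\frac{\mu}{\sigma_d},\qquad \rho=\frac{\sigma_u^2-\sigma_{bu}}{\sigma_u\sigma_d}\in[-1,1].$$

There are independent standard normal variables $Z,Z'$ such that

$$X=b+Z,\qquad U:=\frac{\hat\theta_u-\theta_0}{\sigma_u}=\sqrt{1-\rho^2}\,Z'-\rho Z .$$

We write $\phi$ and $\Phi$ for their density and distribution function.

The *standardized error* of an estimator $\hat\theta$ is $e=(\hat\theta-\theta_0)/\sigma_u$. Its *relative MSE* is $E[e^2]$, and its *gain* is $1-E[e^2]$ at $\mu=0$. Variance-optimal pooling has gain $\rho^2$. For independent estimators, $\rho^2=\sigma_u^2/(\sigma_u^2+\sigma_b^2)$, which is near one when the observational study is large.

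### 2.2 Rules for Combining Estimators

A *rule* is a measurable function $\delta:\mathbb R\to\mathbb R$, which can be read as an estimate of $b$. At each $\Sigma$ it defines the estimator

$$\hat\theta_\delta=\hat\theta_u+\rho\sigma_u\{X-\delta(X)\},\qquad\text{with error}\qquad e_\delta=\sqrt{1-\rho^2}\,Z'-\rho\{\delta(X)-b\}.\tag{1}$$

Pooling is $\delta=0$, and discarding $\hat\theta_b$ is $\delta(x)=x$. Other examples are:

- the reference estimator of Oberst et al., with $\delta(x)=x^3/(1+x^2)$;
- the estimator of Chen et al. (2021), which is soft thresholding;
- a test followed by optimal pooling, in the spirit of Yang et al. (2020), which is hard thresholding.

The reduction (1) is standard (Bickel, 1984; Magnus and Durbin, 1999; Armstrong et al., 2023).

## 3 Loss-Free Performance Curves

### 3.1 Definition

Write $A\preceq A'$ if $P(|A|\le c)\ge P(|A'|\le c)$ for every $c>0$. Equivalently, $E\,\ell(|A|)\le E\,\ell(|A'|)$ for every nondecreasing $\ell\ge0$. This is the universal domination order of Hwang (1985).

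**Definition 1.** Let $B\ge0$ and $\lambda\ge0$ be finite. An estimator is *$(B,\lambda)$-safe at $\Sigma$* if, for every $\theta_0$,

$$e\preceq Z\quad\text{when }|b|\le B,\qquad\qquad e\preceq Z+\lambda\quad\text{for all }b.$$

A rule $\delta$ is *$(B,\lambda)$-safe* if $\hat\theta_\delta$ is $(B,\lambda)$-safe at every positive definite $\Sigma$. Its *loss-free threshold* is the supremum of the $B$ for which the first condition holds at every such $\Sigma$.

The second condition says that the estimator is never worse than a trial biased by $\lambda$ standard errors. In terms of the original performance curve, safety implies a relative MSE of at most $1$ for $|b|\le B$ and at most $1+\lambda^2$ everywhere.

**Lemma 1 (Reduction to one normal mean).** *A rule $\delta$ is $(B,\lambda)$-safe if and only if*

$$\delta(X)-b\preceq Z\quad\text{for }|b|\le B,\qquad\qquad \delta(X)-b\preceq Z+\lambda\quad\text{for all }b.\tag{2}$$

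*The equivalence holds for each condition separately. If (2) holds, then $\hat\theta_\delta$ is $(B,|\rho|\lambda)$-safe at every $\Sigma$.*

### 3.2 Comparison to Previous Analysis Approaches

Trading a bounded loss of robustness for better performance near a favored value goes back to Hodges and Lehmann (1952) and Efron and Morris (1971). The closest work is that of Bickel (1983, 1984). He studies the best case against the worst case, finds soft thresholding to be a good approximate solution for squared error, and also treats confidence intervals. At $B=0$ our rule is soft thresholding, and we claim no priority for that endpoint. Our contribution is the exact solution with a positive bias threshold.

Armstrong et al. (2023) numerically compute rules that minimize regret relative to an oracle who knows a bound on the bias. De Chaisemartin and D'Haultfœuille (2020) analyze the MSE of the reference estimator, whose shrinkage function appears in Thompson (1968). Kaplan and Liu (2025) study intervals centered at biased normal estimators. Lin, Bickel and Ding (2026) develop sensitivity analysis for the pooled, pretest and soft-thresholding estimators. To our knowledge, none of these works optimizes over all rules subject to a loss-free threshold.

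Our lower bound applies the Neyman–Pearson lemma to each event $\{\delta\le t\}$. This device underlies the complete class theorems of Karlin and Rubin (1956) and Brown, Cohen and Strawderman (1976). The staircase rules that arise for a single confidence level resemble those of Zeytinoglu and Mintz (1984) for a bounded mean. The main new ingredient is a Gaussian inequality, Lemma 2, which reduces a continuum of threshold constraints to those at $b=\pm B$.

## 4 Methods for Combining Estimators

### 4.1 An explicit rule

For $c,u\ge0$, let

$$T_c(u)=c+\Phi^{-1}\big(2\Phi(-c)-\Phi(-c-u)\big).$$

If the right end of $[-c,c]$ moves right by $u$, then $T_c(u)$ is how far the left end can follow without losing normal probability:

$$\Phi(c+u)-\Phi(v-c)\ge P(|Z|\le c)\iff v\le T_c(u).\tag{3}$$

The map $T_c$ is continuous and increasing. Also $T_0(u)=u$, and $0<T_c(u)<u$ for $c,u>0$. Lemma 2 below shows that $T_c(u)$ decreases in $c$.

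For $\lambda>0$ and $t\ge0$, define the continuous, strictly increasing function

$$g(t)=t+T_{(B-t)_+}(\lambda)=\begin{cases}B+\Phi^{-1}\big(2\Phi(t-B)-\Phi(t-B-\lambda)\big),&t<B,\\ t+\lambda,&t\ge B.\end{cases}$$

Our rule is its inverse:

$$\delta_{B,\lambda}(x)=\begin{cases}0,&|x|\le g(0),\\ \operatorname{sign}(x)\,g^{-1}(|x|),&|x|>g(0).\end{cases}\tag{4}$$

It pools when the two estimates nearly agree, and it coincides with soft thresholding once $|x|\ge B+\lambda$. The resulting estimate always lies between $\hat\theta_u$ and the pooled estimate. Its gain is $\rho^2G(B,\lambda)$, where

$$G(B,\lambda)=1-E[\delta_{B,\lambda}(Z)^2]=4\int_0^\infty t\,\{\Phi(g(t))-\Phi(t)\}\,dt.\tag{5}$$

The function $G$ decreases in $B$ and increases in $\lambda$.

### 4.2 Other approaches for combining estimators

**Proposition 1.** *Hard and soft thresholding, with any positive cutoff, have loss-free threshold $0$. The reference estimator has loss-free threshold below $0.35$.*

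For comparison, Oberst et al. observe an MSE threshold near $\sqrt2$ for the reference estimator. The table compares that estimator with three of our rules.

| Rule | Relative MSE at zero bias | Worst-case relative MSE | Loss-free threshold |
|---|---|---|---|
| Reference | $\approx1-0.53\rho^2$ | $\approx1+0.25\rho^2$ | $<0.35$ |
| $\delta_{0,1/2}$ | $\approx1-0.58\rho^2$ | $1+\rho^2/4$ | $0$ |
| $\delta_{1,1/2}$ | $\approx1-0.55\rho^2$ | $1+\rho^2/4$ | $1$ |
| $\delta_{2,1/2}$ | $\approx1-0.44\rho^2$ | $1+\rho^2/4$ | $2$ |

Entries marked $\approx$ are numerical and are not used in any proof. Those in the first row are from de Chaisemartin and D'Haultfœuille (2020), and the others come from quadrature of (5).

Since $|x-\delta_{B,1/2}(x)|\le1/2$, Minkowski's inequality shows that these rules also satisfy the distribution-free MSE bound in Theorem 2 of Oberst et al.

## 5 Theoretical Bounds on Best-Case Performance

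Our main result is that no rule with the same guarantees improves on (4) at zero bias, for any nondecreasing loss. Proofs are in the Appendix.

**Theorem 1 (Exact frontier).** *Under Assumption 1, fix $B\ge0$ and $\lambda>0$.*

*(a) The rule $\delta^*=\delta_{B,\lambda}$ is $(B,\lambda)$-safe.*

*(b) If $\delta$ is any $(B,\lambda)$-safe rule, then $e_{\delta^*}\preceq e_\delta$ at $\mu=0$, for every $\Sigma$.*

*(c) In particular, the gain of $\hat\theta_\delta$ is at most $\rho^2G(B,\lambda)$. If $\rho\ne0$, equality holds only when $\delta=\delta^*$ almost everywhere.*

The frontier takes a simple form when either guarantee is demanding.

**Corollary 1 (The price of a high threshold).** *As $\min(\lambda,1/B)\to0$,*

$$G(B,\lambda)\sim\sqrt{\frac8\pi}\;\frac{\log(2-e^{-B\lambda})}{B},$$

*where the last fraction is read as $\lambda$ when $B=0$.*

Thus, once $\lambda$ is much larger than $1/B$, accepting a worse worst case buys almost nothing. The share of the pooling gain that can be kept remains about $1.106/B$.

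An analyst who needs the guarantees at only one $\Sigma$ has more freedom. The next result limits its value.

**Theorem 2 (Estimators tuned to one covariance).** *Under Assumption 1, fix $\Sigma$ with $r=|\rho|>0$, and let $B\ge0$, $\lambda>0$.*

*(a) Let $\hat\theta$ be any estimator that is $(B,\lambda)$-safe at $\Sigma$, possibly randomized or non-equivariant. At $\mu=0$ and every $\theta_0$, we have $\delta_{B/r,\lambda}(Z)\preceq e$. Its gain is therefore at most $G(B/r,\lambda)$.*

*(b) The estimator given by $\delta_{B,\lambda/r}$ is $(B,\lambda)$-safe at $\Sigma$. Its gain is $r^2G(B,\lambda/r)\ge r^2G(B/r,\lambda)$.*

*(c) As $\min(\lambda,1/B)\to0$, the gain in (b) is $r+o(1)$ times the bound in (a). It is $1+o(1)$ times the supremum of the gain over estimators (1) that are $(B,\lambda)$-safe at $\Sigma$ and have $x-\delta(x)$ nondecreasing.*

The bounds coincide when $\sigma_b=0$. For independent estimators with $\sigma_b^2=\sigma_u^2/10$, the explicit rule achieves over 90% of the largest possible gain.

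Oberst et al. also ask whether a performance curve returns to one for large bias. The curve of $\delta_{B,\lambda}$ does not when $\rho\neq0$, but this fourth feature can be added at arbitrarily small cost.

**Proposition 2 (Large-bias limit).** *For every $B\ge0$, $\lambda>0$ and $\eta>0$, some $(B,\lambda)$-safe rule satisfies $\delta(x)=x$ for all large $|x|$ and has gain at least $\rho^2\{G(B,\lambda)-\eta\}$. Its relative MSE tends to one as $|b|\to\infty$.*

**Protecting selected confidence levels.** Theorem 1 comes from a more general result about estimating $b$ from $X\sim N(b,1)$, which is the case $|\rho|=1$. Given a nonempty set $\mathcal C\subset(0,\infty)$ of half-widths, consider the conditions

$$P_b(|\hat b-b|\le c)\ge P(|Z|\le c)\qquad\text{for all }|b|\le B,\ c\in\mathcal C,\tag{6}$$

$$P_b(|\hat b-b|\le c)\ge P(|Z+\lambda|\le c)\qquad\text{for all }b.\tag{7}$$

Say that a sequence $(c_1,\dots,c_k)$ in $\mathcal C$ *fits at* $t\ge0$ if

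$$t+2c_1+\dots+2c_{k-1}+c_k<B.$$

Its *value* is $T_{c_1}\circ\dots\circ T_{c_k}(\lambda)$. The empty sequence fits everywhere and has value $\lambda$. Let $f_{\mathcal C}(t)$ be the infimum of the values of the sequences that fit at $t$, and put

$$\delta_{\mathcal C}(x)=\operatorname{sign}(x)\,\inf\{t\ge0:\ t+f_{\mathcal C}(t)\ge|x|\}.\tag{8}$$

**Theorem 3 (Arbitrary sets of levels).** *Let $X\sim N(b,1)$, $B\ge0$ and $\lambda>0$. The estimator $\delta_{\mathcal C}(X)$ satisfies (6), and satisfies (7) for every $c>0$.*

*Conversely, let $\hat b$ be any possibly randomized estimator that satisfies (6), and satisfies (7) for at least one $c>0$. Then $\delta_{\mathcal C}(X)\preceq\hat b$ at $b=0$. Their second moments there are equal only if $\hat b=\delta_{\mathcal C}(X)$ almost surely.*

The converse needs only one worst-case interval, such as a 95% interval of fixed width. The following lemma turns (8) into the closed form (4).

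**Lemma 2 (One long step suffices).** *Let $H(v)=\int_v^\infty(e^{s^2/2}-1)^{-1}ds$. For $u>0$ and $c\ge0$,*

$$2\le\frac{\partial}{\partial c}H(T_c(u))\le4,\qquad\text{and}\qquad c\,T_c(u)\le1.\tag{9}$$

*Consequently $T_c(u)$ decreases in $c$, and*

$$T_{d+2c}(u)\le T_c(T_d(u))\qquad\text{for all }c,d\ge0.\tag{10}$$

Inequality (10) does not follow from log-concavity alone. For standard Laplace errors, the analogous map is $T_c(u)=\log(2-e^{-u})$ for all $c\ge\log2$, and (10) fails.

Theorem 3 also shows where the price in Corollary 1 comes from. Fix $\lambda$ and let $B\to\infty$.

- If only levels above a fixed one are protected, so that $\mathcal C=[c_0,\infty)$, the optimal gain is still asymptotic to $\sqrt{8/\pi}\,(\log2)/B$.
- If a single level is protected, the optimal gain is asymptotic to $2\sqrt{8/\pi}/B$.

The constant $\log2$ is therefore due to protection against large errors.

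## 6 Discussion

For normal estimators with known covariance, requiring the guarantees to hold across losses and covariance matrices removes the need to compare competing heuristics. The analyst chooses a bias threshold and a worst-case allowance, and these determine a unique best rule at zero bias.

Three limits should be kept in mind. First, the lower bounds use guarantees on error probabilities, so they do not apply to rules constrained only in MSE. Second, at a single covariance with $0<|\rho|<1$, Theorem 2 brackets the unrestricted optimum but does not determine it. Third, we have not treated the finite-sample effect of estimating $\Sigma$.

## Appendix A: Proofs

### A.1 Proof of Minor Claims

We use one elementary fact repeatedly. If $N$ is centered normal, possibly degenerate, then $P(|N+a|\le c)$ is even in $a$ and nonincreasing in $|a|$. It is strictly decreasing when $N$ is nondegenerate. Hence, for $N$ independent of $A$ and $A'$,

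$$A\preceq A'\implies N+A\preceq N+A'.\tag{11}$$

**Proof of Lemma 1.** Suppose (2) holds. Apply (11) to (1), with $N=\sqrt{1-\rho^2}\,Z'$. This gives $e_\delta\preceq Z$ for $|b|\le B$, and $e_\delta\preceq Z+|\rho|\lambda\preceq Z+\lambda$ for all $b$.

Conversely, hold $b$ fixed and let $\rho\to1$ through positive definite matrices. Then $e_\delta$ converges in distribution to $b-\delta(X)$. The portmanteau theorem gives

$$P(|\delta(X)-b|\le c)\ge\limsup P(|e_\delta|\le c),$$

so each condition passes to the limit. ∎

**Proof of Proposition 1.** We use the first condition in (2). Hard thresholding at $k$ takes no values near $b$ when $0<b<k$, so the condition fails for small $c$.

Next let $\delta$ be nondecreasing, and continuously differentiable near $x$ with $\delta'(x)>0$. At $b=\delta(x)$, the error has density $\phi(x-b)/\delta'(x)$ at zero. The condition therefore requires

$$\delta'(x)\le\exp\{-(x-\delta(x))^2/2\}.$$

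Soft thresholding violates this at every $b>0$. For the reference estimator, take $x=5/6$. Then $b=125/366<0.35$. The left side is $3325/3721>0.893$, and the right side is $e^{-450/3721}<0.887$. ∎

The same test shows that $\delta_{B,\lambda}$ fails the condition at every $b>B$, so its threshold is exactly $B$. Its relative MSE tends to the upper bound $1+\rho^2\lambda^2$ as $|b|\to\infty$. Together with Theorem 1(a), this gives the exact entries in the table.

### A.2 Proofs of Main Results

**Proof of Theorem 3.** Write $f=f_{\mathcal C}$ and $\delta=\delta_{\mathcal C}$, so that $0\le f\le\lambda$. A sequence that fits at $t$ also fits at all smaller points and at slightly larger ones. Hence $f$ is nondecreasing and right-continuous.

If $c\in\mathcal C$ and $t+c<B$, then placing $c$ in front of any sequence that fits at $t+2c$ gives one that fits at $t$. Since $T_c$ is continuous and increasing,

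$$f(t)\le T_c(f(t+2c)).\tag{12}$$

*The guarantees hold.* By symmetry, take $b\ge0$. For $t\ge0$, we have $\delta(x)\le t$ exactly when $x\le t+f(t)$. Since $\delta$ is odd, it follows that

$$P_b(|\delta(X)-b|\le c)=\Phi(c+u)-\Phi(v-c),\tag{13}$$

where

$$u=f(b+c),\qquad v=\begin{cases}\lim_{t\uparrow b-c}f(t),&b>c,\\-f(c-b),&b\le c.\end{cases}$$

Because $v\le u$ and $0\le u\le\lambda$, the probability in (13) is at least $P(|Z-u|\le c)\ge P(|Z+\lambda|\le c)$. This proves (7).

Now let $b\le B$ and $c\in\mathcal C$. If $b\le c$, then $v\le0\le u$, and (6) is immediate. If $b>c$, apply (12) at $t<b-c$ and let $t\uparrow b-c$. This gives $v\le T_c(u)$, which is (6) by (3).

*A testing inequality.* Let $\hat b$ be a competitor, and define

$$m(t)=\Phi^{-1}\big(P_t(\hat b\le t)\big)\in[-\infty,\infty].$$

The Neyman–Pearson lemma, which covers randomized tests, gives

$$\Phi(m(t)-|b-t|)\le P_b(\hat b\le t)\le\Phi(m(t)+|b-t|).\tag{14}$$

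Take $\eta>0$ and $b=t+c+\eta$. The event $|\hat b-b|\le c$ is contained in $\{t<\hat b\le b+c\}$. Therefore

$$P_b(|\hat b-b|\le c)\le\Phi\big(c+m(t+2c+\eta)\big)-\Phi\big(m(t)-c-\eta\big).\tag{15}$$

*Using the worst case.* Let $M=\sup_{t\in\mathbb R}m(t)$, and take a $c$ for which (7) holds. Bound the first term in (15) by $\Phi(c+M)$. Then let $\eta\downarrow0$, and choose $t$ so that $m(t)\to M$. We obtain

$$P(|Z+\lambda|\le c)\le\Phi(M+c)-\Phi(M-c).$$

Thus $M$ is finite and $M\le\lambda$.

*Using the threshold.* We show by induction on length that $m(t)$ is at most the value of any sequence that fits at $t\ge0$. The empty sequence was just treated.

Suppose $(c_1,\dots,c_k)$ fits at $t$, and let $u$ be the value of $(c_2,\dots,c_k)$. For small $\eta$, we have $t+c_1+\eta\le B$, and the shorter sequence fits at $t+2c_1+\eta$. By (6), (15) and the induction hypothesis,

$$P(|Z|\le c_1)\le\Phi(c_1+u)-\Phi(m(t)-c_1-\eta).$$

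Letting $\eta\downarrow0$ and using (3) gives $m(t)\le T_{c_1}(u)$. Hence

$$m(t)\le f(t)\qquad\text{for all }t\ge0.\tag{16}$$

*Comparison at zero.* By (14) and (16), for $t\ge0$,

$$P_0(\hat b>t)\ge\Phi(-t-m(t))\ge\Phi(-t-f(t))=P_0(\delta(X)>t).$$

The reflected estimator $-\hat b(-X)$ satisfies the same hypotheses, so the corresponding inequality holds for the lower tail. Adding the two proves $\delta(X)\preceq\hat b$.

If the second moments agree, both tail inequalities are equalities for almost every $t>0$. For each such $t$, uniqueness in the Neyman–Pearson lemma gives $\{\hat b>t\}=\{X>t+f(t)\}$ almost surely, and likewise for the lower tail. Taking a countable dense set of such $t$ gives $\hat b=\delta(X)$ almost surely. ∎

**Proof of Theorem 1.** Take $\mathcal C=(0,\infty)$. If a nonempty sequence fits at $t$, repeated use of (10) gives

$$T_{c_1}\circ\dots\circ T_{c_k}(\lambda)\ge T_{2c_1+\dots+2c_{k-1}+c_k}(\lambda)\ge T_{B-t}(\lambda).$$

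Sequences of length one with $c_1\uparrow B-t$ approach this bound. Hence $f_{\mathcal C}(t)=T_{(B-t)_+}(\lambda)$, and $\delta_{\mathcal C}=\delta_{B,\lambda}$.

Part (a) now follows from Theorem 3 and Lemma 1. The same results give $\delta^*(Z)\preceq\delta(Z)$ for any safe rule $\delta$, and (11) gives (b). Finally, the gain of $\hat\theta_\delta$ is $\rho^2\{1-E[\delta(Z)^2]\}$, so (c) follows from the equality case of Theorem 3. ∎

**Proof of Corollary 1.** Let $f(t)=T_{(B-t)_+}(\lambda)$ and $\varepsilon=f(0)$. By Lemma 2, $\varepsilon\le\min(\lambda,1/B)\to0$, and $H(f(t))\ge H(\varepsilon)-4t$. Also $H(v)\le2/v$ for all $v>0$, and $H(v)\sim2/v$ as $v\to0$. Hence, uniformly for $0\le t\le\varepsilon^{-1/2}$,

$$\varepsilon\le f(t)\le\frac{2}{H(\varepsilon)-4t}=(1+o(1))\,\varepsilon.\tag{17}$$

The range $t>\varepsilon^{-1/2}$ contributes at most $4\int_{\varepsilon^{-1/2}}^\infty t\,\Phi(-t)\,dt=o(\varepsilon)$ to (5). Therefore

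$$G(B,\lambda)\sim4\varepsilon\int_0^\infty t\,\phi(t)\,dt=\sqrt{8/\pi}\;\varepsilon.$$

If $B=0$, then $\varepsilon=\lambda$. Otherwise, the definition of $T_B$ gives

$$\int_0^\varepsilon e^{Bs}e^{-s^2/2}\,ds=\int_0^\lambda e^{-Bs}e^{-s^2/2}\,ds.$$

Removing $e^{-s^2/2}$ changes each side by a factor $1+o(1)$. On the left, this is because $\varepsilon\to0$. On the right, the density proportional to $e^{-Bs}$ on $[0,\lambda]$ has second moment at most $\min(\lambda^2,2/B^2)\to0$.

It follows that $e^{B\varepsilon}-1\sim1-e^{-B\lambda}$, and so $B\varepsilon\sim\log(2-e^{-B\lambda})$. ∎

**Proof of Theorem 2.** (a) Fix $\theta^\circ$, and consider the submodel

$$\theta_0=\theta^\circ+\sigma_us,\qquad b=-\rho s,\qquad s\in\mathbb R.$$

Here $Y=(\hat\theta_u-\theta^\circ)/\sigma_u$ is $N(s,1)$. The variable $X+\rho Y$ is independent of $Y$, and its law does not depend on $s$. Thus $\hat s=(\hat\theta-\theta^\circ)/\sigma_u$ is a randomized estimator of $s$ based on $Y$, with error $e$.

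This estimator satisfies (6) and (7) for all $c$, with $B/r$ in place of $B$. Theorem 3 with $\mathcal C=(0,\infty)$ gives the claim at $\theta_0=\theta^\circ$.

(b) This follows from Theorem 1(a), the last statement of Lemma 1, and the monotonicity of $G$.

(c) Corollary 1 gives $G(B/r,\lambda)\sim r\,G(B,\lambda/r)$, which is the first claim.

For the second, let $F(x)=x-\delta(x)$ be nondecreasing, so that $e_\delta=U+\rho F(X)$. Replacing $X$ by $-X$ and $F(x)$ by $-F(-x)$ if necessary, assume $\rho=r$. Put

$$\varepsilon=T_{B/r}(\lambda),\qquad t=\varepsilon^{-1/2},\qquad a=rt/2.$$

In the submodel of part (a), inequalities (16) and (17) give

$$P\{U+rF(Z-rt)\le0\}\le\Phi\big((1+o(1))\varepsilon\big).$$

On the event $Z\le a$, we have $F(Z-rt)\le F(-a)$. The left side is therefore at least $\Phi(-rF(-a))-\Phi(-a)$. Since $\Phi(-a)=o(\varepsilon)$, we obtain $-rF(-a)\le(1+o(1))\varepsilon$.

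Reflection gives the same bound for $rF(a)$. Thus $r|F|\le(1+o(1))\varepsilon$ on $[-a,a]$, uniformly over the competitors. Using $E[U\mid Z]=-rZ$, the gain is at most

$$2r^2E[ZF(Z);\,|Z|\le a]+E[U^2;\,|Z|>a]\le(1+o(1))\,r\sqrt{8/\pi}\;\varepsilon.$$

By the proof of Corollary 1, the right side is asymptotic to $r\,G(B/r,\lambda)$. The rule in (b) achieves this to first order, and its function $x-\delta(x)$ is nondecreasing. ∎

**Proof of Proposition 2.** Fix $0<\lambda'<\lambda$. Choose $c_1>0$ such that $2\Phi(\lambda'-c)\le\Phi(\lambda-c)$ for $c\ge c_1$. Then choose $\kappa\in(0,1)$ such that

$$P(|Z+\lambda'|\le c)-P(|Z+\lambda|\le c)\ge\kappa c\qquad\text{for }0<c\le c_1.$$

This is possible because the left side is continuous, is positive for $c>0$, and has positive derivative at zero.

For $A\ge2B$, let

$$f(t)=\begin{cases}T_{(B-t)_+}(\lambda'),&t\le A,\\ \big(\lambda'-\kappa(t-A)\big)_+,&t>A,\end{cases}$$

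and define $\delta$ from $f$ as in (8). Since $t+f(t)$ is continuous and strictly increasing, (13) still holds.

For $0\le b\le B$, either $b\le c$, in which case $v\le0\le u$, or $b+c<2B$, in which case (13) is the same as for $\delta_{B,\lambda'}$. So the threshold condition holds.

For arbitrary $b\ge0$, we have $u\ge0$, $|v|\le\lambda'$ and $u\ge v-2\kappa c$. Since $2\phi(0)<1$, the probability in (13) is at least

$$\max\big\{P(|Z+\lambda'|\le c)-\kappa c,\ \ 1-2\Phi(\lambda'-c)\big\}\ge P(|Z+\lambda|\le c).$$

Thus $\delta$ is $(B,\lambda)$-safe. The function $x-\delta(x)$ is bounded and has compact support, so the relative MSE tends to one.

The gain is $\rho^2$ times the integral in (5), with $g(t)=t+f(t)$. By dominated convergence, it tends to $\rho^2G(B,\lambda)$ as $A\to\infty$ and then $\lambda'\uparrow\lambda$. ∎

**Proof of the two rates at the end of Section 5.** For $\mathcal C=[c_0,\infty)$, the argument for Theorem 1 gives $f_{\mathcal C}(t)=T_{B-t}(\lambda)$ for $t<B-c_0$. The remaining $t$ contribute $o(1/B)$ to the gain, so Corollary 1 gives the first rate.

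For $\mathcal C=\{c\}$, the iterates $u_k=T_c^{\circ k}(\lambda)$ decrease to zero. Since $T_c(u)=u-cu^2+O(u^3)$, we have $1/u_{k+1}-1/u_k\to c$, and hence $u_k\sim1/(ck)$. The longest sequence that fits at $t\le\sqrt B$ has length $(1+o(1))B/(2c)$. So $f_{\mathcal C}(t)\sim2/B$ uniformly on that range. Larger $t$ again contribute $o(1/B)$, which gives the second rate. ∎

### A.3 Proof of Lemma 2

Write $\gamma(s)=e^{-s^2/2}$ and $v=T_c(u)$. Dividing the equality case of (3) by $\phi(c)$ gives

$$\int_0^ve^{cs}\gamma(s)\,ds=\int_0^ue^{-cs}\gamma(s)\,ds.\tag{18}$$

Define

$$J_1=\int_0^vs\,e^{cs}\gamma(s)\,ds,\qquad J_2=\int_0^us\,e^{-cs}\gamma(s)\,ds,\qquad Q=e^{cv}\{1-\gamma(v)\}.$$

Differentiating (18) in $c$ gives $-e^{cv}\gamma(v)\,\partial_cv=J_1+J_2$. Since $H'(v)=-\gamma(v)/\{1-\gamma(v)\}$, we have

$$\partial_cH(v)=(J_1+J_2)/Q.$$

We show that $2Q\le J_1+J_2\le4Q$.

*Lower bound.* For $s\in[0,v]$, let $w(s)\in[s,u]$ solve $T_c(w(s))=s$. By (18), $e^{-cw}\gamma(w)\,dw=e^{cs}\gamma(s)\,ds$. Therefore

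$$J_2=\int_0^vw(s)\,e^{cs}\gamma(s)\,ds.$$

Applying (18) to the pair $(w(s),s)$ also gives

$$\{w(s)-s\}\gamma(s)\ge\int_s^{w(s)}e^{-cx}\gamma(x)\,dx=\int_0^s2\sinh(cx)\,\gamma(x)\,dx\ge2c\{1-\gamma(s)\}.$$

Consequently,

$$J_1+J_2\ge2\int_0^ve^{cs}\big[s\gamma(s)+c\{1-\gamma(s)\}\big]\,ds=2Q,$$

because the integrand is the derivative of $e^{cs}\{1-\gamma(s)\}$.

Integrating $\partial_cH(v)\ge2$ from $c=0$ gives $2c\le H(v)\le2/v$. Thus $z:=cv\le1$.

*Upper bound.* First, $J_1\le e^{cv}\int_0^vs\gamma(s)\,ds=Q$.

For $J_2$, let $k(s)=e^{-cs}\gamma(s)\mathbf 1\{s\le u\}$ on $[0,\infty)$. Then $k(s+t)\le k(s)k(t)$, so by (18),

$$J_2=\int_0^\infty\!\!\int_0^\infty k(s+t)\,ds\,dt\le\Big(\int_0^\infty k\Big)^2=\Big(\int_0^ve^{cs}\gamma(s)\,ds\Big)^2.$$

The function $e^{cs}$ is nondecreasing and $\gamma$ is decreasing. Chebyshev's integral inequality therefore gives

$$\int_0^ve^{cs}\gamma(s)\,ds\le\frac{e^z-1}{z}\int_0^v\gamma(s)\,ds,$$

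with the ratio read as one at $z=0$. Moreover,

$$\Big(\int_0^v\gamma\Big)^2=2\int_0^v\gamma(s)\int_0^s\gamma(x)\,dx\,ds\le2\int_0^vs\gamma(s)\,ds=2\{1-\gamma(v)\}.$$

Combining these bounds and using $z\le1$,

$$J_2\le2\Big(\frac{\sinh(z/2)}{z/2}\Big)^2Q\le8\sinh^2(1/2)\,Q<3Q.$$

This proves (9).

*Conclusion.* Since $H$ is strictly decreasing, (9) shows that $T_c(u)$ decreases in $c$. Integrate the lower bound in (9) over $[d,d+2c]$. Then integrate the upper bound over $[0,c]$, with $T_d(u)$ in place of $u$. This gives

$$H(T_{d+2c}(u))\ge H(T_d(u))+4c\ge H\big(T_c(T_d(u))\big),$$

which is (10). ∎

## References

- Armstrong, T. B., Kline, P. and Sun, L. (2023). Adapting to misspecification. arXiv:2305.14265.
- Bickel, P. J. (1983). Minimax estimation of the mean of a normal distribution subject to doing well at a point. In *Recent Advances in Statistics*. Academic Press.
- Bickel, P. J. (1984). Parametric robustness: small biases can be worthwhile. *Annals of Statistics* 12.
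- Brown, L. D., Cohen, A. and Strawderman, W. E. (1976). A complete class theorem for strict monotone likelihood ratio with applications. *Annals of Statistics* 4.
- Chen, S., Zhang, B. and Ye, T. (2021). Minimax rates and adaptivity in combining experimental and observational data. Preprint.
- de Chaisemartin, C. and D'Haultfœuille, X. (2020). Empirical MSE minimization to estimate a scalar parameter. arXiv:2006.14667.
- Efron, B. and Morris, C. (1971). Limiting the risk of Bayes and empirical Bayes estimators, Part I. *Journal of the American Statistical Association* 66.
- Hodges, J. L. and Lehmann, E. L. (1952). The use of previous experience in reaching statistical decisions. *Annals of Mathematical Statistics* 23.
- Hwang, J. T. (1985). Universal domination and stochastic domination: estimation simultaneously under a broad class of loss functions. *Annals of Statistics* 13.
- Kaplan, D. M. and Liu, X. (2025). Confidence intervals for intentionally biased estimators. arXiv:2502.00450.
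- Karlin, S. and Rubin, H. (1956). The theory of decision procedures for distributions with monotone likelihood ratio. *Annals of Mathematical Statistics* 27.
- Lin, Z., Bickel, P. J. and Ding, P. (2026). Introducing the b-value: combining unbiased and biased estimators from a sensitivity analysis perspective. arXiv:2602.16310.
- Magnus, J. R. and Durbin, J. (1999). Estimation of regression coefficients of interest when other regression coefficients are of no interest. *Econometrica* 67.
- Oberst, M., D'Amour, A., Chen, M., Wang, Y., Sontag, D. and Yadlowsky, S. (2022). Understanding the risks and rewards of combining unbiased and possibly biased estimators, with applications to causal inference. arXiv:2205.10467, version of May 2023.
- Thompson, J. R. (1968). Some shrinkage techniques for estimating the mean. *Journal of the American Statistical Association* 63.
- Yang, S., Gao, C., Zeng, D. and Wang, X. (2020). Elastic integrative analysis of randomized trial and real-world data for treatment heterogeneity estimation. Preprint.
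- Zeytinoglu, M. and Mintz, M. (1984). Optimal fixed size confidence procedures for a restricted parameter space. *Annals of Statistics* 12.
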